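# Derivative Estimation and Non-Crossing for Fused Censored Quantile Regression with Continuous Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

The fused estimator of Fei, Zheng, Hong and Li (2021) averages censored quantile regression fits over random halves of one sample, on a quantile grid with spacing of order $1/n$. We ask whether the averaged curve can be differentiated. Suppose that the covariates are bounded and continuously distributed and that no censoring occurs below the initial quantile. Under regularity conditions, we show that differences between adjacent grid points estimate the derivative of the coefficient process uniformly, with no bandwidth. When the model size is at most $n^{c_1}$ with $c_1<1/20$, and the number of splits is of order $n$, it follows that the fused quantile planes do not cross, with probability tending to one. In fixed dimension this happens although every one of the averaged fits crosses. The result extends to polynomially many predictors if variable selection is consistent at a sufficient rate. For uncensored data and exponential resampling weights, we show that the averaged process is exactly a Bernstein polynomial in the quantile level. For that process, non-crossing holds for $c_1<1/6$ and discrete covariates are allowed.

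## 1 Introduction

A covariate may act differently on short-term and long-term survivors. In the lung cancer cohort studied by Fei et al. (2021), the estimated effect of the leading genetic variant falls from 2.75 at quantile level 0.2 to 1.39 at level 0.7. The rate of such change is the derivative $\dot\beta^*(\tau)$ of the coefficient process. This derivative also determines the conditional density of log survival time, which is $1/\{z^{\rm T}\dot\beta^*(\tau)\}$ at the $\tau$-th quantile. Moreover, a fitted process describes a distribution at $z$ only if its increments in the direction $z$ are non-negative.

Quantile regression (Koenker and Bassett, 1978) and its censored version (Peng and Huang, 2008) produce step functions whose increments are poorly suited to these purposes. For complete data the fit is monotone at the mean covariate (Bassett and Koenker, 1982), but it may cross elsewhere. Monotonicity can be restored by interpolation on a coarse grid (Neocleous and Portnoy, 2008), by constraints (Bondell et al., 2010), or by rearrangement (Chernozhukov et al., 2010). Derivatives have been estimated by differencing over a bandwidth (Portnoy, 2012), smoothing the loss (Fernandes et al., 2021), or smoothing the fitted curve (Zhang et al., 2023). He et al. (2022) developed kernel-smoothed equations for censored data.

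Resampling is another source of smoothness (Bühlmann and Yu, 2002; Efron, 2014). Without covariates, it yields the smooth quantile estimator of Harrell and Davis (1982). Hjort and Petrone (2007) showed that the Bayesian bootstrap mean of the one-sample quantile function is a Bernstein polynomial, and differentiated it to estimate the density. With covariates, the limit theorems for averages over splits that we know (Fei et al., 2021; Fava, 2025) concern fluctuations of order $n^{-1/2}$. They carry no information about increments of order $1/n$. Even a Bahadur remainder of order $n^{-3/4}$ is too large.

We study these increments for the fused estimator, without adding a smoothing step. To our knowledge, the question has not been considered for resampled regression quantiles, with or without censoring. There are three contributions. First, for continuous covariates and a slowly growing model, we prove that the raw difference quotients are uniformly consistent. This gives non-crossing and a conditional density estimator. The fits share their observations, so the result is not a law of large numbers for independent estimates. Second, we extend the result to all coordinates of the high dimensional procedure under consistent selection. Third, for uncensored data we find the exact law of exponentially weighted regression quantiles, which extends the Bernstein formula to regression.

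Section 2 defines the estimators and Section 3 gives their properties. Section 4 treats exponential weights, and Section 5 discusses limitations. All proofs follow in the Supplementary Materials.

## 2 Model and Method

### 2.1 Censored quantile regression

Let $T$ be a survival time and $T_C$ a censoring time. We observe $n$ independent copies of $(Y,\Delta,Z)$, where $Y=\log\min(T,T_C)$, $\Delta=1\{T\le T_C\}$, and $Z\in\mathbb R^q$ has first coordinate one and support $\mathcal Z$. For fixed $0<\nu<\tau_U<1$, the model is
$$Q_{\log T}(\tau\mid Z=z)=z^{\rm T}\beta^*(\tau),\qquad \tau\in[\nu,\tau_U],\ z\in\mathcal Z. \tag{1}$$
Let $\tau_k=\nu+k\epsilon$ be a grid in $[\nu,\tau_U]$. Put $H(u)=-\log(1-u)$ and $h_k=H(\tau_{k+1})-H(\tau_k)$. For a subsample $A$, define
$$\Phi(b)=\sum_{i\in A}\Delta_i(Z_i^{\rm T}b-Y_i)_+,\qquad R(b)=\sum_{i\in A}Z_i1\{Y_i\ge Z_i^{\rm T}b\}.$$
The Peng–Huang fit, initialized as in He et al. (2022, equation (2)), is
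$$K_0=\nu\sum_{i\in A}Z_i,\qquad \hat b_k\in\arg\min_b\{\Phi(b)-K_k^{\rm T}b\},\qquad K_{k+1}=K_k+h_kR(\hat b_k). \tag{2}$$
If a minimizer does not exist, the fit may be defined arbitrarily.

### 2.2 The fused estimator and its derivative

Take $n$ even and $m=n/2$.

1. Draw subsets $A_1,\dots,A_B$ of size $m$, independently and uniformly.
2. Compute (2) on each subset and set $\hat\beta(\tau_k)=B^{-1}\sum_{\ell=1}^B\hat b_k(A_\ell)$. Keep $\hat\beta$ constant between grid points.
3. Estimate the derivative by
$$\hat d(\tau_k)=\{\hat\beta(\tau_{k+1})-\hat\beta(\tau_k)\}/\epsilon. \tag{3}$$

With $p$ candidate predictors, the Fused-HDCQR procedure of Fei et al. (2021) selects a set $\hat S_\ell$ from the observations outside $A_\ell$. For each $j\le p$, it fits the model $\hat S_\ell\cup\{j\}$ on $A_\ell$ and averages the $j$-th coefficients. We apply (3) to this estimator as well.

A process $\beta(\cdot)$ *crosses* if $z^{\rm T}\beta(\tau')<z^{\rm T}\beta(\tau)$ for some $z\in\mathcal Z$ and $\nu\le\tau<\tau'\le\tau_U$.

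**Remark 1.** Averaging does not always make (3) consistent. With only an intercept and no censoring, each $\hat b_k$ is an order statistic of deterministic rank, if we take the smallest minimizer. All half-sample fits then jump at the same levels. For $\epsilon=c_0/n$ with $c_0<2$, a positive fraction of the quotients (3) equal zero, whatever $B$ is. The presence of a covariate is therefore essential below.

## 3 Theoretical Studies

### 3.1 Notation and regularity conditions

We write $\|\cdot\|$ for the Euclidean or operator norm. The positive constants $c,C$ may change from line to line and do not depend on $n$ or the dimension.

- **(C1)** (*Model*) Model (1) holds. Given $Z$, the time $T$ has a continuous distribution and is independent of $T_C$. Also, $P\{\log T_C\le Z^{\rm T}\beta^*(\nu)\}=0$.
- **(C2)** (*Design*) $\|Z\|_\infty\le1$, and the eigenvalues of $E(ZZ^{\rm T})$ lie in $[c,C]$.
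- **(C3)** (*Densities*) For each $z\in\mathcal Z$, on $[z^{\rm T}\beta^*(\nu)-c,\ z^{\rm T}\beta^*(\tau_U)+c]$, the conditional density $f(\cdot\mid z)$ of $Y$ and its sub-density $g(\cdot\mid z)$ on $\{\Delta=1\}$ exist and take values in $[c,C]$. On this interval $g(\cdot\mid z)$ is $C$-Lipschitz.
- **(C4)** (*Grid*) $\epsilon=c_0/n$ for a fixed $c_0>0$.
- **(C5)** (*Continuous covariates*) $(Z_2,\dots,Z_q)$ has a Lebesgue density. For a fixed $a_0\in(0,1]$, the conditional density of each of these covariates given the others is at least $c$ on $[-a_0,a_0]$.

Conditions (C1)–(C4) are versions of those in Fei et al. (2021). The absence of censoring below $\nu$ is also assumed by He et al. (2022). Condition (C5) is additional. It holds, for example, for independent uniform covariates on $[-1,1]$, and it excludes genotypes.

### 3.2 Theoretical properties of the fused derivative

We begin with a given working model.

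**Theorem 1.** *Assume (C1)–(C5), $2\le q\le n^{1/16}$ and $B\le n^C$. For any fixed $\lambda<1/8$, let*
$$a_n=q^2n^{-\lambda}+(q\log n)^{3/2}B^{-1/2}.$$
*Then*
$$\max_k\|\hat d(\tau_k)-\dot\beta^*(\tau_k)\|=O_P(a_n).$$
*If $\sqrt q\,a_n\to0$, then $\hat\beta$ does not cross, with probability tending to one. In that case $1/\{z^{\rm T}\hat d(\tau_k)\}$ estimates the conditional density of $\log T$ at $z^{\rm T}\beta^*(\tau_k)$ with error $O_P(\sqrt q\,a_n)$, uniformly in $k$ and $z\in\mathcal Z$.*

Suppose that $B\asymp n$, as Fei et al. (2021) recommend, and $q\le n^{c_1}$. The derivative is then consistent for $c_1<1/16$, and there is no crossing for $c_1<1/20$. For fixed $q$, it suffices that $B/\log^3n\to\infty$. The individual fits do not share these properties.

**Proposition 1.** *Assume (C1)–(C5), with $q\ge2$ fixed and $B\le n^C$. With probability tending to one, all $B$ half-sample fits cross.*

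For the high dimensional procedure, let $S^*$ consist of the intercept and all predictors whose coefficients are not identically zero on $[\nu,\tau_U]$.

**Theorem 2.** *Let $p,B\le n^C$, $q\le n^{1/16}$ and $|S^*|\ge2$. Assume (C1)–(C5) for the $p$ predictors, with the eigenvalue bounds required only for subvectors of length at most $q$. Suppose that the selector, including its tuning, uses only its own half of the data, and that*
$$P(S^*\subseteq\hat S_1,\ |\hat S_1|<q)=1-o(1/B).$$
*Let $S_0\supseteq S^*$ be deterministic with $|S_0|<q$, and put*
$$a_n'=a_n+P(\hat S_1\ne S_0)\,q^{3/2}\log n.$$
*Then*
$$\max_{j\le p}\max_k|\hat d_j(\tau_k)-\dot\beta_j^*(\tau_k)|=O_P(a_n').$$
*If $qa_n'\to0$, then with probability tending to one no subvector $\hat\beta_S$ with $S\supseteq S^*$ and $|S|\le q$ crosses on the support of $Z_S$.*

**Remark 2.** The proof of Theorem 1 has three parts. We first resample some observations near the $\tau_k$-th quantile plane while preserving their covariate total. This leaves most of the recursion unchanged and randomly translates its equation at $\tau_k$. The intercept coordinate of that translation is an integer, which is the obstruction in Remark 1. The second part removes it: when $q\ge2$, the solution jumps across walls made of segments that span exactly one unit of that coordinate. Finally, any fixed number of random half-samples each contain many observations belonging to none of the others. This permits moment bounds of every order.

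## 4 An Exact Derivative via Exponential Weights

Suppose now that there is no censoring. Replace the half-sample indicators by independent standard exponential weights $w_i$, as in the Bayesian bootstrap (Rubin, 1981). For $0<\tau<1$, define
$$\hat b^w(\tau)=\arg\min_b\sum_{i=1}^nw_i\{(Z_i^{\rm T}b-Y_i)_+-\tau Z_i^{\rm T}b\},\qquad \bar\beta(\tau)=E_w\hat b^w(\tau).$$
Here $E_w$ averages over the weights with the data held fixed.

Call a set $I$ of $q$ indices a *basis* if its $Z_i$ are linearly independent. Let $b_I$ interpolate these observations, and let $n_-(b)=\#\{i:Y_i<Z_i^{\rm T}b\}$.

**Theorem 3.** *Suppose that $n>q$, the design has rank $q$ and contains an intercept, and no plane $y=z^{\rm T}b$ contains more than $q$ observations. For each $\tau$, the minimizer is almost surely unique. There are constants $c_I>0$, not depending on $\tau$, such that*
$$P_w\{\hat b^w(\tau)=b_I\}=c_I\,\tau^{n_-(b_I)}(1-\tau)^{n-q-n_-(b_I)}. \tag{4}$$
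*Consequently, $n_-(\hat b^w(\tau))$ is exactly Binomial$(n-q,\tau)$. The average $\bar\beta$ is a Bernstein polynomial of degree at most $n-q$, whose $k$-th coefficient is a convex combination of the $b_I$ with $n_-(b_I)=k$. Its derivative is*
$$\dot{\bar\beta}(\tau)=\frac{\operatorname{Cov}_w\{\hat b^w(\tau),\,n_-(\hat b^w(\tau))\}}{\tau(1-\tau)}. \tag{5}$$

For $q=1$ this is the formula in Hjort and Petrone (2007). Since (5) is a resampling covariance, it can be analyzed without a grid and without (C5).

**Theorem 4.** *Assume no censoring, (C1)–(C3), $E|Y-Z^{\rm T}\beta^*(\nu)|\le C$ and $q\le n^{1/4}$. Then*
$$\sup_{\tau\in[\nu,\tau_U]}\|\dot{\bar\beta}(\tau)-\dot\beta^*(\tau)\|=O_P(qn^{-1/4}\log^2n).$$
*If $q\le n^{c_1}$ with $c_1<1/6$, then with probability tending to one $z^{\rm T}\bar\beta(\cdot)$ is strictly increasing on $[\nu,\tau_U]$ for all $z\in\mathcal Z$.*

## 5 Conclusions

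Under the conditions of Theorem 1, fusion turns censored regression quantiles into a process that is ordered and whose increments estimate the conditional density. No fits are needed beyond those used for the point estimate.

The results are theoretical, and we have not assessed them numerically. We do not claim that the rates or dimension ranges are sharp. Theorem 2 needs consistent selection, which is more than the sure screening assumed by Fei et al. (2021), and it does not cover tuning on the full sample. Discrete covariates are covered only for uncensored data with exponential weights. The censored genotype analysis mentioned in Section 1 therefore remains outside our theorems.

## Supplementary Materials

All asymptotic assertions below are for sufficiently large $n$.

### S1 Preliminaries

Put
$$\mu(b)=E[Z\Delta1\{Y\le Z^{\rm T}b\}],\quad \tilde\mu(b)=E[Z1\{Y\ge Z^{\rm T}b\}],\quad J(\tau)=E[ZZ^{\rm T}g(Z^{\rm T}\beta^*(\tau)\mid Z)].$$
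The conditional hazard of $\log T$ is $g(y\mid z)/P(Y\ge y\mid z)$, and its cumulative hazard at $z^{\rm T}\beta^*(\tau)$ is $H(\tau)$. Differentiating and using (C1)–(C3) shows that $\beta^*$ is continuously differentiable, with
$$c\le z^{\rm T}\dot\beta^*(\tau)\le C,\qquad J(\tau)\dot\beta^*(\tau)=\frac{\tilde\mu(\beta^*(\tau))}{1-\tau},\qquad \mu(\beta^*(\nu))=\nu EZ. \tag{6}$$
Thus $\|\dot\beta^*\|\le C$. The eigenvalues of $J(\tau)$ lie in $[c,C]$. The lemmas below use (C1) only through (6) and the continuity of the law of $T$.

Define
$$M=q^{3/2}\log n,\qquad \delta=2qn^{-1/2}\log n,\qquad \mathcal B_\tau=\{b:\|b-\beta^*(\tau)\|\le\sqrt{q/n}\,\log n\}.$$
For $b\in\mathcal B_\tau$ and $z\in\mathcal Z$, we have $|z^{\rm T}\{b-\beta^*(\tau)\}|\le\delta/2$.

Let $\mathcal C$ consist of the functions $(u^{\rm T}z)(1_E-1_{E'})$ with $\|u\|\le1$. Here each of $E,E'$ is an intersection of at most three half-spaces in $(y,z)$, possibly intersected with $\{\Delta=1\}$. This class has envelope $\sqrt q$ and uniform $L_2$ covering numbers at most $(C/t)^{Cq}$ at radius $t\sqrt q$.

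We use the standard deviation bound for such classes. For each fixed $\kappa$, with probability at least $1-n^{-\kappa}$,
$$\Big|\sum_{i=1}^m\{\phi(Y_i,\Delta_i,Z_i)-E\phi\}\Big|\le C_\kappa\{(nq\log n\,E\phi^2)^{1/2}+M\}\quad\text{for all }\phi\in\mathcal C. \tag{7}$$
It follows from Talagrand's (1996) inequality and Corollary 5.1 of Chernozhukov et al. (2014), applied to $O(\log n)$ dyadic ranges of $E\phi^2$. Constants may henceforth depend on $\kappa$.

Call a sample with all $Z_i\in\mathcal Z$ *regular* if the following hold.

- **(R1)** Inequality (7) holds.
- **(R2)** No plane $y=z^{\rm T}b$ contains more than $q$ uncensored observations.
- **(R3)** Any $q$ of the $Z_i$ are linearly independent. Moreover, $\sum_ic_iZ_i$ is outside the span of any $q-1$ of them whenever at least $q$ of the $c_i$ are nonzero and each has the form $\nu+\sum_{l\in\mathcal L}h_l-\iota$. Here $\iota\in\{0,1\}$ and $\mathcal L$ is a set of grid indices, both depending on $i$.

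Condition (R2) holds almost surely. So does (R3), under (C5) with $q\ge2$. Indeed, there are finitely many coefficient vectors. For each, choose an index $i$ outside the $q-1$ given ones with $c_i\ne0$. The relation confines $Z_i$ to a translate of the span, and this translate meets $\{z_1=1\}$ in a set of dimension $q-2$.

Let $\Psi$ be the convex conjugate of $\Phi$, so that $\partial\Psi(s)=\arg\min_b\{\Phi(b)-s^{\rm T}b\}$. Write
$$N(b)=\sum_iZ_i\Delta_i1\{Y_i\le Z_i^{\rm T}b\}\in\partial\Phi(b).$$

**Lemma 1.** *Let $q\le n^{1/4}$. Under (R1) and (R2), the following hold uniformly in $\tau$.*

*(a) Let $b,b'\in\mathcal B_\tau$, $s\in\partial\Phi(b)$, $s'\in\partial\Phi(b')$ and $x=m\|b-b'\|$. Then*
$$\|s-s'-mJ(\tau)(b-b')\|\le C(\sqrt{Mx}+M),\qquad x+\|R(b)-R(b')\|\le C(\|s-s'\|+M).$$

*(b) If $y=\|s-m\mu(\beta^*(\tau))\|\le\sqrt{nq}\log^{3/4}n$, then $\partial\Psi(s)$ is nonempty. Its elements are interior to $\mathcal B_\tau$ and satisfy $m\|b-\beta^*(\tau)\|\le C(y+\sqrt{nq\log n})$.*

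*(c) Under (C4), for all $k$,*
$$\|K_k-m\mu(\beta^*(\tau_k))\|+m\|\hat b_k-\beta^*(\tau_k)\|+\|R(\hat b_k)-m\tilde\mu(\beta^*(\tau_k))\|\le C\sqrt{nq\log n}.$$
*If (R3) also holds, every $\hat b_k$ is unique.*

*Proof.* (a) By (R2), every element of $\partial\Phi(b)$ is within $q^{3/2}$ of $N(b)$. For a unit vector $u$, the summands of $u^{\rm T}\{N(b)-N(b')\}$ and $u^{\rm T}\{R(b)-R(b')\}$ have second moment at most $C\sqrt q\|b-b'\|$. By (7), both sums are within $C(\sqrt{Mx}+M)$ of their means. On $\mathcal B_\tau$, we have $\|\nabla\mu-J(\tau)\|\le C\delta$, and $\tilde\mu$ is $C$-Lipschitz. Since $\delta^2x\le M$, the first inequality follows. The second follows from $J\succeq cI$ by absorbing $\sqrt{Mx}$.

(b) By (7), $\|N(\beta^*)-m\mu(\beta^*)\|\le C\sqrt{nq\log n}$. For $b$ on the boundary of $\mathcal B_\tau$, part (a) therefore gives
$$N(b)-s=mJ(b-\beta^*)+o(m\|b-\beta^*\|).$$
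Hence $\{N(b)-s\}^{\rm T}(b-\beta^*)>0$. By convexity, minimizers exist and lie inside the ball. Now apply (a) with $b'=\beta^*$.

(c) Let $y_k=\|K_k-m\mu(\beta^*(\tau_k))\|$. By (6) and (7), $y_0\le C\sqrt{nq\log n}$. While (b) applies, the other two terms in (c) are at most $C(y_k+\sqrt{nq\log n})$. Integrating (6) over one grid step incurs an error of at most $Cm\epsilon^2$, so
$$y_{k+1}\le y_k+C\epsilon(y_k+\sqrt{nq\log n}).$$
Induction proves the bound and keeps (b) applicable.

Suppose that a segment of minimizers exists. Choose $b$ on it such that every uncensored observation interpolated at $b$ is interpolated along the whole segment. By (R3), there are at most $q-1$ such observations. Their $Z_i$ span a space containing
$$K_k-\sum_i\Delta_i1\{Y_i<Z_i^{\rm T}b\}Z_i.$$
The coefficients of this vector have the form in (R3). They are at least $\nu$ when $Y_i\ge Z_i^{\rm T}b$, which holds for at least $cm$ observations by (7). This contradicts (R3). ∎

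### S2 Averaging with an integer intercept

**Lemma 2.** *Let $q\ge2$, $D\ge\sigma\ge8q$ and $1\le M\le D$. Let $\psi$ be convex and finite near $\{\|s\|\le3D\}$, with the following properties.*

*(i) For a symmetric $Q$ with $\|Q\|\le C$, and all $y\in\partial\psi(s)$ and $y'\in\partial\psi(s')$,*
$$\|y-y'-Q(s-s')\|\le C(\sqrt{M\|s-s'\|}+M).$$

*(ii) On this ball, the distributional Hessian of $\psi$ is a finite sum of positive semidefinite matrices times uniform measures on parallelotopes. Each parallelotope has an edge vector $z$ with $z_1=1$ and $\|z\|_\infty\le1$.*

*Let $G$ be a random vector with $\|G\|\le D$ and $G_1\in\mathbb Z$. Suppose that $G_1$ and $G_j-\zeta_j(G_1)$, $j\ge2$, are independent, where each $\zeta_j$ is 1-Lipschitz. Suppose also that their mass function $\rho_1$ and densities $\rho_j$ are unimodal and bounded by $1/\sigma$.*

*Then $F(x)=E\psi(G+x)$ is differentiable on $\|x\|<D/2$, and*
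$$\|\nabla F(x)-\nabla F(x')-Q(x-x')\|\le\gamma\|x-x'\|,\qquad \gamma=Cq\sqrt{MD}/\sigma.$$

*Proof.* We show that, for $0<\|w\|\le1$,
$$|F(x+w)+F(x-w)-2F(x)-w^{\rm T}Qw|\le\gamma\|w\|^2. \tag{8}$$
This places the distributional Hessian of $F$ between $Q-\gamma I$ and $Q+\gamma I$, which proves the lemma. Translate $\psi$ so that $x=0$. All points used below are within $8\sqrt q+3\le D$ of the support of $G$, so (i) and (ii) remain available. Put
$$\phi(s)=\psi(s+w)+\psi(s-w)-2\psi(s)\ge0.$$

*Step 1: regularity of the density.* Adding an independent uniform variable on $[0,1)$ to $G_1$ gives a vector with density
$$\rho(s)=\rho_1(\lfloor s_1\rfloor)\prod_{j\ge2}\rho_j\{s_j-\zeta_j(\lfloor s_1\rfloor)\}.$$
Define $\rho^+$ and $\rho^-$ by replacing each $\rho_j$ with its supremum and infimum over a window of half-width 4. Then $\rho^-(s)\le\rho(s')\le\rho^+(s)$ whenever $\|s-s'\|_\infty\le2$.

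Each upper level set of $\rho_j$ is an interval, and the replacement changes its length by at most 8. Hence
$$\int(\rho^+-\rho^-)\le(1+8/\sigma)^q-(1-8/\sigma)^q\le Cq/\sigma. \tag{9}$$
Shifting one coordinate at a time also gives
$$\int|\rho(s+w)-\rho(s)|\,ds\le|w_1|\int(\rho^+-\rho^-)+\frac2\sigma\sum_{j\ge2}|w_j|\le\frac{Cq\|w\|}{\sigma}.$$

*Step 2: the continuous average.* Fix $y_0\in\partial\psi(0)$. By (i), the function $\chi(s)=\psi(s)-y_0^{\rm T}s-s^{\rm T}Qs/2$ is $C\sqrt{MD}$-Lipschitz. Therefore
$$\Big|\int\phi\rho-w^{\rm T}Qw\Big|=\Big|\int\{\chi(s+w)-\chi(s)\}\{\rho(s)-\rho(s+w)\}\,ds\Big|\le\frac{Cq\sqrt{MD}}{\sigma}\|w\|^2. \tag{10}$$

*Step 3: return to the integer intercept.* The measure $\phi(s)\,ds$ is the average of the translates of $w^{\rm T}(\nabla^2\psi)w$ by $tw$, with weight $(1-|t|)_+dt$. By (ii), it is a non-negative mixture of uniform measures on segments $[s,s+z]$ with $z_1=1$ and $\|z\|_\infty\le1$.

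For $0<\vartheta<1$, let $\pi_\vartheta(s)=\vartheta^{-1}1\{s_1-\lfloor s_1\rfloor<\vartheta\}$. This function has mean exactly one on each such segment. The means of $\rho\pi_\vartheta$ and $\rho$ on a segment thus differ by at most the oscillation of $\rho$ on it.

Let $\operatorname{osc}(s)$ be the oscillation of $\rho$ on $s+[-1,1]^q$. Continuity of $\phi$ gives $\int\phi\rho\pi_\vartheta\to E\phi(G)$ as $\vartheta\downarrow0$. Consequently,
$$\Big|E\phi(G)-\int\phi\rho\Big|\le\int\phi\operatorname{osc}.$$

Let $r=\lceil1/\|w\|\rceil$. For $0\le l<r$, we have $\operatorname{osc}(s+lw)\le\rho^+(s)-\rho^-(s)$. Telescoping, convexity and (i) give
$$\sum_{l=0}^{r-1}\phi(s+lw)\le w^{\rm T}(y-y')\le CM\|w\|,\qquad y\in\partial\psi(s+rw),\ y'\in\partial\psi(s-w).$$
Averaging over the $r$ changes of variable $s\mapsto s+lw$ and using (9), we obtain
$$\int\phi\operatorname{osc}\le CM\|w\|^2q/\sigma.$$
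Together with (10), this proves (8). ∎

### S3 The conditional mean of one increment

For a sample of size $m$, define
$$\xi_k=\{m(\hat b_{k+1}-\hat b_k)-m\epsilon\dot\beta^*(\tau_k)\}\,1\{\text{the sample is regular}\}.$$
On regular samples, Lemma 1(c) gives $\|K_{k+1}-K_k\|\le C$ and places $\hat b_k,\hat b_{k+1}$ in the interior of $\mathcal B_{\tau_k}$. Lemma 1(a) then gives $\|\xi_k\|\le CM$.

**Lemma 3.** *Assume (C1)–(C5) and $2\le q\le n^{1/16}$. Let $I$ be a deterministic set of at least $\alpha n$ indices in the sample, with $\alpha>0$ fixed. For each $k$, with probability at least $1-Cn^{1-\kappa}$,*
$$\|E(\xi_k\mid\text{observations outside }I)\|\le C\gamma_n,\qquad \gamma_n=q^2n^{-1/8}\log^2n.$$
*The constants do not depend on $k$.*

*Proof.* Write $\tau=\tau_k$ and $e=Y-Z^{\rm T}\beta^*(\tau)$.

*Step 1: resampling that preserves the covariate total.* Consider the following $2q-1$ laws for an observation, all with $\Delta=1$.

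- **Type 1.** The vector $Z$ has its original law, $|e|$ is uniform on $[\delta,2\delta]$, and the sign of $e$ is fair. These three quantities are independent.
- **Type $(j,\pm)$, for $j\ge2$.** The covariates other than $Z_j$ have their original law, $Z_j$ is uniform on $[-a_0,a_0]$, and $\pm e$ is uniform on $[\delta,2\delta]$. These are again independent.

By (C3) and (C5), each law is at most $C/\delta$ times the true law. The true law is therefore a mixture giving weight $c\delta/q$ to each type, with a remainder component. Generate the observations in $I$ from this mixture, and put $L=\lfloor\sqrt n\rfloor$. Except with probability $Cqe^{-c\sqrt n}$, each type occurs at least $L$ times. Mark the first $L$ of each type.

Generate the type 1 signs by choosing a uniform random order and an independent $V_1\sim\text{Binomial}(L,1/2)$. The first $V_1$ signs in that order are negative.

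For each $j\ge2$, pair the marked observations of types $(j,-)$ and $(j,+)$. Write their $j$-th covariates as $\bar z+t$ and $\bar z-t$, respectively. Given $\bar z$, the variable $t$ is uniform on $[-a_0+|\bar z|,\ a_0-|\bar z|]$. Let $V_j$ be the sum of these $L$ variables $t$. Since $P(|\bar z|\le a_0/2)=3/4$, at least $L/2$ pairs satisfy this inequality for every $j$, except with probability $Cqe^{-c\sqrt n}$.

Let $\omega$ consist of $V_1$ and all the variables $t$. Let $\mathcal F$ record the remaining ingredients:

- the types and the unmarked observations;
- the order, covariates and absolute residuals of the marked type 1 observations;
- the residuals, midpoints $\bar z$ and other covariates of the pairs.

Given $\mathcal F$, the sample is a function of $\omega$. The sum of the marked $Z_i$ does not depend on $\omega$.

The $V_j$ are conditionally independent and unimodal. For $j\ge2$, the density of $V_j$ is log-concave with variance at least $cL$, and so is bounded by $C/\sqrt L$. The same bound holds for the mass function of $V_1$. Let
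$$\Omega=\{|V_j-E(V_j\mid\mathcal F)|\le\sqrt L\log n\text{ for all }j\}.$$
Hoeffding's inequality gives $P(\Omega^c\mid\mathcal F)\le1/n$. By Markov's inequality, $P(\text{not regular}\mid\mathcal F)\le1/n$, except with probability $n^{1-\kappa}$.

Fix a value of $\mathcal F$ with all these properties, and fix a regular $\omega'\in\Omega$. Primes will denote quantities computed from $\omega'$. Define
$$W(\omega)=\sum_{i\text{ marked},\ e_i<0}Z_i,\qquad G=W(\omega')-W(\omega).$$
Up to a constant,
$$W(\omega)=\sum_{l\le V_1}Z_{(l)}+(0,V_2,\dots,V_q)^{\rm T},$$
where the $Z_{(l)}$ are the ordered type 1 covariates. Conditionally on $\Omega$, the vector $G$ thus satisfies the assumptions of Lemma 2 with $\sigma=c\sqrt L$ and $D=4\sqrt{qL}\log n$.

*Step 2: the recursion changes very little.* Let $\omega\in\Omega$ be regular. We claim that
$$\|K_l-K_l'\|\le\eta:=Cq^2n^{-1/4}\log^2n,\qquad l\le k+1. \tag{11}$$
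The covariate total is preserved, so $K_0=K_0'$.

Choose $C_1$ large. If $\tau_l\le\tau-C_1\delta$ and $b\in\mathcal B_{\tau_l}$, then (6) shows that each marked observation satisfies
$$Y_i-Z_i^{\rm T}b\ge-2\delta+cC_1\delta-\delta/2>0.$$
Hence $\Phi=\Phi'$ and $R=R'$ on $\mathcal B_{\tau_l}$. By uniqueness, the two recursions agree exactly at these levels.

At the remaining levels, the samples differ only in uncensored observations with $|e|\le2\delta$. Apply (7) in both samples to
$$u^{\rm T}Z\Delta1\{Y\le Z^{\rm T}b,\ |e|\le2\delta\}$$
and to its version with $Y\ge Z^{\rm T}b$. Their second moments are at most $C\delta$, so
$$\sup_b\{\|N(b)-N'(b)\|+\|R(b)-R'(b)\|\}\le P_n:=Cqn^{1/4}\log n.$$
Note that $M\le P_n$. Put $x_l=\|K_l-K_l'\|$. Then
$$\|N'(\hat b_l)-K_l'\|\le x_l+P_n+M.$$
Lemma 1(a), applied in the primed sample, gives $\|R'(\hat b_l)-R'(\hat b_l')\|\le C(x_l+P_n)$. Therefore
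$$x_{l+1}\le x_l+C\epsilon(x_l+P_n).$$
This recursion starts at zero and runs over an interval of length $O(\delta)$. Thus $x_l\le C\delta P_n$, which is (11).

*Step 3: a common convex function.* On $\mathcal B_\tau$, a marked observation is strictly below the plane if $e_i<0$, and strictly above it otherwise. Hence $\partial\Phi(b)=\partial\Phi'(b)-G$ there. Put
$$\psi(s)=m\Psi'(K_k'+s),\qquad v=K_{k+1}'-K_k',\qquad Q=J(\tau)^{-1}.$$
By (11), there are vectors $r_0,r_1$, depending on $\omega$ and of norm at most $\eta$, such that
$$m\hat b_k\in\partial\psi(G+r_0),\qquad m\hat b_{k+1}\in\partial\psi(G+v+r_1). \tag{12}$$
Lemma 1(c) and (6) give
$$\|v\|\le C,\qquad \|Qv-m\epsilon\dot\beta^*(\tau)\|\le C\sqrt{q\log n/n}. \tag{13}$$

Since $D=o(\sqrt{nq})$, Lemma 1 shows that $\psi$ is finite near the ball of radius $3D$ and has property (i) of Lemma 2.

For (ii), the function $\Psi'$ is piecewise affine, with cells $\partial\Phi'(b)$. If two cells meet, their intersection is the subdifferential at the midpoint of the two corresponding values of $b$. By (R2) and (R3), every wall of dimension $q-1$ is therefore a translate of a parallelotope generated by $q-1\ge1$ of the $Z_i$. The Hessian of a convex piecewise affine function is a sum of positive semidefinite matrices times the surface measures of its walls. Thus (ii) holds.

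Lemma 2 now applies to $F(x)=E\{\psi(G+x)\mid\mathcal F,\Omega\}$, with
$$\gamma\le Cq^2n^{-1/8}\log n.$$

*Step 4: removing $r_0$ and $r_1$.* Put $t=\sqrt{M\eta}$. Then $t\le Cq^{7/4}n^{-1/8}\log^{3/2}n\to0$.

Let $u$ be a unit vector, $y\in\partial\psi(s+r)$ with $\|r\|\le\eta$, and $y_s\in\partial\psi(s)$. Two subgradient inequalities and property (i) give
$$\psi(s+tu)-\psi(s)\ge y^{\rm T}(tu-r)+y_s^{\rm T}r\ge t\,u^{\rm T}y-CM\eta.$$
Apply this to the second inclusion in (12) with $u$, and to the first with $-u$. We obtain
$$mu^{\rm T}(\hat b_{k+1}-\hat b_k)\le\frac{\psi(G+v+tu)-\psi(G+v)+\psi(G-tu)-\psi(G)}{t}+Ct.$$
By (i), the right side is at most $CM$ in absolute value throughout $\Omega$. By convexity and Lemma 2, its mean given $\mathcal F$ and $\Omega$ is at most
$$u^{\rm T}\{\nabla F(v+tu)-\nabla F(-tu)\}+Ct\le u^{\rm T}Qv+C(\gamma+t).$$
The values of $\omega$ that are irregular or outside $\Omega$ contribute $O(M/n)$. With (13), this gives $u^{\rm T}E(\xi_k\mid\mathcal F)\le C\gamma_n$ for every unit vector $u$.

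It remains to average over $\mathcal F$. The bound just proved extends to an arbitrary conditional probability of irregularity, with the additional term $CM\,P(\text{not regular}\mid\mathcal F)$. If no regular $\omega'\in\Omega$ exists, this extension is trivial. Given the observations outside $I$, the probability of irregularity is at most $1/n$, except with probability $n^{1-\kappa}$. The conditions on type counts and pairs fail with probability at most $Cqe^{-c\sqrt n}$. Averaging proves the lemma. ∎

### S4 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $U_k=E\{\xi_k(A)\mid\text{data}\}$, where $A$ is a uniform half-sample. Fix an even integer $r$ and take independent half-samples $A_1,\dots,A_r$. Then
$$E\|U_k\|^r=E\prod_{\ell=1}^{r/2}\xi_k(A_{2\ell-1})^{\rm T}\xi_k(A_{2\ell}).$$
Let $I_\ell$ contain the indices that belong to $A_\ell$ and to none of the other $r-1$ subsets. By repeated use of Hoeffding's inequality for sampling without replacement, all $|I_\ell|\ge2^{-r-1}n$, except with probability $Ce^{-cn}$.

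Condition on the subsets and on the observations outside $\bigcup_\ell I_\ell$. The vectors $\xi_k(A_\ell)$ are then independent, and Lemma 3 bounds their means. Since $\|\xi_k\|\le CM$, taking $\kappa\ge r+1$ gives
$$E\|U_k\|^r\le C\gamma_n^r+CM^rn^{1-\kappa}\le C\gamma_n^r. \tag{14}$$
There are $O(n)$ grid points. For sufficiently large $r$, it follows that
$$\max_k\|U_k\|=O_P(n^{1/r}\gamma_n)=O_P(q^2n^{-\lambda}).$$

Given the data, the $B$ vectors $\xi_k(A_\ell)$ are independent, have mean $U_k$, and are bounded by $CM$. Hoeffding's inequality in a Hilbert space (Pinelis, 1994) bounds the probability that their average is farther than $x$ from $U_k$ by $2\exp(-cBx^2/M^2)$. Thus
$$\max_k\Big\|B^{-1}\sum_\ell\xi_k(A_\ell)-U_k\Big\|=O_P\big(M\sqrt{\log n/B}\big). \tag{15}$$
Choose $\kappa$ also so that $Bn^{-\kappa}\to0$. With probability tending to one, all $B$ half-samples are regular, and then
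$$\hat d(\tau_k)-\dot\beta^*(\tau_k)=\frac{2}{c_0B}\sum_\ell\xi_k(A_\ell).$$
This proves the rate. The remaining assertions follow from $\|z\|\le\sqrt q$ and the first inequality in (6). ∎

*Proof of Theorem 2.* The bounds in (C2), (C3), (C5) and the relations (6) pass, with the same constants, to every $Z_S$ with $S\supseteq S^*$ and $|S|\le q$. For the densities, this follows by taking conditional expectations, because the quantile planes depend only on $Z_S$.

First use the model $S_0\cup\{j\}$ on every split. The preceding proof gives the rate $a_n$ simultaneously for all $j$. Indeed, there are only polynomially many pairs $(j,k)$, so it suffices to increase $r$ and $\kappa$ in (14) and to take a larger union in (15).

Given the split, $\hat S_\ell$ is independent of the observations in $A_\ell$. By the screening assumption and a union bound, with probability tending to one all samples are also regular for the models $\hat S_\ell\cup\{j\}$. Their $\xi_k$ are bounded by $CM$. The actual and fixed-model difference quotients therefore differ, uniformly in $j$ and $k$, by at most
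$$CMB^{-1}\sum_\ell1\{\hat S_\ell\ne S_0\}=O_P\{M\,P(\hat S_1\ne S_0)\}.$$
This proves the rate. Finally, $\|z_S\|_1\le q$ and (6) give non-crossing. ∎

### S5 Proof of Proposition 1

Applying (C5) one coordinate at a time shows that the covariate density is bounded below on $[-a_0,a_0]^{q-1}$. Define
$$\mathcal Q_\pm=\{z:z_1=1,\ \max_{j\ge2}|z_j|\le a_0/2,\ \pm z_2\ge a_0/4\}.$$
Let $\mathcal W_k$ be the event that $\hat b_0,\dots,\hat b_k$ are unique and do not cross, and that the following hold for each $l\le k$:

- $\hat b_l\in\mathcal B_{\tau_l}$;
- $\|R(\hat b_l)-m\tilde\mu(\beta^*(\tau_l))\|\le n^{2/3}$;
- each of $\mathcal Q_\pm$ contains the covariates of at least $cn$ observations strictly above the plane $\hat b_l$.

All requirements other than non-crossing hold at every level, except with probability $O(n^{-\kappa})$. This follows from Lemma 1 and from Hoeffding's inequality for the observations lying a fixed small distance above the $\tau_U$-th quantile plane.

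Fix a large integer $t$. On $\mathcal W_{k+t}$,
$$K_{k+t}-K_k=\frac{c_0t}{2(1-\tau_k)}\tilde\mu(\beta^*(\tau_k))+o(1).$$
Its first coordinate $x$ lies in $[ct,Ct]$. Let $\bar z$ be the ratio of the second to the first coordinate of $\tilde\mu(\beta^*(\tau_k))$. Choose $w$ with $w^{\rm T}z=\pm(z_2-\bar z z_1)$, and a box $\mathcal Q\in\{\mathcal Q_+,\mathcal Q_-\}$, so that $w^{\rm T}z\ge a_0/4$ on $\mathcal Q$. Then $|w^{\rm T}z|\le2$ on $\mathcal Z$, and
$$w^{\rm T}(K_{k+t}-K_k)=o(1). \tag{16}$$
Take $t$ so large that $(a_0/4)(ct-q)-2q\ge1$, and fix an integer $N_0>Ct+q$.

Let $\mathcal E_k$ be the following event. Exactly $N_0$ observations lie strictly above $\hat b_k$ within height $(2+2/a_0)/n$. These are all uncensored, have covariates in $\mathcal Q$, and have height at most $1/n$.

We first bound its probability. Condition on all covariates, on the set of observations strictly above all of $\hat b_0,\dots,\hat b_k$, and on the outcomes of the other observations. Moving an outcome in this set to another position above these planes changes neither $R(\hat b_l)$ nor $\Phi$ near $\hat b_l$. The unique minimizers are therefore unchanged. On $\mathcal W_k$, these outcomes are consequently independent, each with its law given $Z_i$ and $Y_i>Z_i^{\rm T}\hat b_k$. By (C3),
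$$P(\mathcal E_k\mid\mathcal W_k)\ge\binom{\lfloor cn\rfloor}{N_0}(c/n)^{N_0}(1-C/n)^n\ge c'>0.$$

Next we show that $\mathcal E_k\cap\mathcal W_{k+t}$ has probability zero. On this event, put $\theta=\hat b_{k+t}-\hat b_k$. Non-crossing implies $\theta_1\ge a_0\sum_{j\ge2}|\theta_j|$.

The subgradient equations give $K_{k+t}-K_k=\sum_ic_iZ_i$. By (R2), at most $q$ uncensored observations lie on the plane $\hat b_k$, and these have $|c_i|\le1$. Every other nonzero $c_i$ lies in $(0,1]$ and belongs to an uncensored observation between the two planes. It equals one if that observation is strictly between them.

If $\theta_1>2/n$, then $z^{\rm T}\theta>1/n$ on $\mathcal Q$. Hence $x\ge N_0-q>Ct$, a contradiction.

If $\theta_1\le2/n$, then $z^{\rm T}\theta\le(2+2/a_0)/n$ on $\mathcal Z$. Only the $N_0$ specified observations and those on $\hat b_k$ can contribute. Therefore
$$w^{\rm T}(K_{k+t}-K_k)\ge(a_0/4)(x-q)-2q\ge1,$$
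which contradicts (16).

It follows that $P(\mathcal W_{k+t})\le(1-c')P(\mathcal W_k)$. A given fit thus avoids crossing with probability at most $Ce^{-cn}+Cn^{-\kappa}$. A union bound over the $B$ fits, with $\kappa$ large, completes the proof. ∎

### S6 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* We start from the subgradient condition of Koenker and Bassett (1978). Fix a basis $I$ and let $k=n_-(b_I)$. For $i\notin I$, put $x_i=\tau w_i$ if observation $i$ is above the plane $b_I$, and $x_i=-(1-\tau)w_i$ if it is below. Determine $(x_i)_{i\in I}$ from $\sum_{i=1}^nx_iZ_i=0$. Write
$$\ell(x)=x_+/\tau+(-x)_+/(1-\tau).$$
Then $b_I$ is optimal exactly when $w_i\ge\ell(x_i)$ for all $i\in I$. Equality has probability zero, and strict inequalities imply uniqueness. Some basis is always optimal, so the minimizer is almost surely unique.

Integrate out the weights in $I$ and change variables from $w_i$ to $x_i$ for $i\notin I$. This gives
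$$P_w(\hat b^w=b_I)=\tau^{-(n-q-k)}(1-\tau)^{-k}\int\exp\Big\{-\sum_{i=1}^n\ell(x_i)\Big\}\prod_{i\notin I}dx_i,$$
where the integral is over an orthant that does not depend on $\tau$. The intercept forces $\sum_ix_i=0$, so
$$\sum_i\ell(x_i)=\frac{\|x\|_1}{2\tau(1-\tau)}.$$
Rescaling the $n-q$ variables by $\tau(1-\tau)$ proves (4), with $c_I=\int e^{-\|x\|_1/2}\prod_{i\notin I}dx_i$.

The probabilities (4) sum to one for all $\tau$. Linear independence of the Bernstein basis then gives
$$\sum_{I:\,n_-(b_I)=k}c_I=\binom{n-q}{k}.$$
This proves the binomial law and the polynomial representation. Differentiating (4) gives (5). ∎

*Proof of Theorem 4.* Inequality (7) also holds for the functions $\min(w,\log^2n)\phi$, with $M$ replaced by $M\log^2n$. The truncation changes the means negligibly, and it changes no weight except with probability $ne^{-\log^2n}$.

The proofs of Lemma 1(a) and (b) do not use (C5). They therefore apply with sample size $n$ to both the unweighted and the weighted sums, with this larger $M$. With probability tending to one over the data, they hold simultaneously in $\tau$ outside a set of weights of $P_w$-probability $O(n^{1-\kappa})$.

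Put
$$\varepsilon_i=\tau-1\{Y_i\le Z_i^{\rm T}\beta^*(\tau)\},\qquad V=\sum_i(w_i-1)\varepsilon_iZ_i,\qquad e_n=qn^{1/4}\log^2n.$$
Outside the exceptional set, the weighted and unweighted versions of Lemma 1 give, respectively,
$$nJ(\hat b^w-\beta^*)=\sum_iw_i\varepsilon_iZ_i+O(e_n),\qquad N(\hat b^w)-N(\beta^*)=nJ(\hat b^w-\beta^*)+O(e_n).$$
Define
$$X=nJ(\hat b^w-\beta^*)-\sum_i\varepsilon_iZ_i,\qquad \Xi=n_-(\hat b^w)-(n-q)\tau.$$
The two expansions and their first coordinates yield
$$\|X-V\|+|\Xi-V_1|\le Ce_n. \tag{17}$$

We check that (17) also holds in $L_2(P_w)$. Divide the sample into five nearly equal blocks. Since $q^2/n\to0$, Chebyshev's inequality in the Frobenius norm shows that each block's Gram matrix has eigenvalues in $[cn,Cn]$, with probability tending to one. Also, $\sum_i|Y_i-Z_i^{\rm T}\beta^*(\nu)|\le n^2$ with probability tending to one.

Let $w_*$ be the largest of the five blockwise minimum weights. Comparing the objective at $\hat b^w$ and at $\beta^*(\nu)$ gives
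$$\|\hat b^w-\beta^*(\nu)\|\le Cw_*^{-1}\sum_iw_i|Y_i-Z_i^{\rm T}\beta^*(\nu)|.$$
Since $P_w(w_*\le t)\le(nt)^5$, we have $E_ww_*^{-4}\le Cn^4$. By Hölder's inequality, the third moment of the left side of (17) is bounded by a power of $n$ that does not depend on $\kappa$. For large $\kappa$, the exceptional weights therefore contribute negligibly to its second moment.

Theorem 3 gives $E_w\Xi=0$ and $E_w\Xi^2\le n$. The Gram matrix bound gives $E_w(u^{\rm T}V)^2\le Cn$ for every unit vector $u$. By (5), (17) and the Cauchy–Schwarz inequality,
$$n\tau(1-\tau)J\dot{\bar\beta}=E_w(X\Xi)=E_w(VV_1)+O(\sqrt n\,e_n)=\sum_i\varepsilon_i^2Z_i+O(\sqrt n\,e_n).$$
Now $\varepsilon_i^2=\tau^2+(1-2\tau)1\{Y_i\le Z_i^{\rm T}\beta^*\}$. By (7), the last sum equals $n\tau(1-\tau)EZ+O(\sqrt{nq\log n})$. Without censoring, (6) reads $J\dot\beta^*=EZ$. All bounds are uniform in $\tau$, so the stated rate follows. Strict monotonicity follows from $\|z\|\le\sqrt q$ and (6). ∎

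## References

Bassett, G. and Koenker, R. (1982). An empirical quantile function for linear models with iid errors. *J. Amer. Statist. Assoc.* 77.

Bondell, H. D., Reich, B. J. and Wang, H. (2010). Noncrossing quantile regression curve estimation. *Biometrika* 97.

Bühlmann, P. and Yu, B. (2002). Analyzing bagging. *Ann. Statist.* 30.

Chernozhukov, V., Chetverikov, D. and Kato, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* 42.

Chernozhukov, V., Fernández-Val, I. and Galichon, A. (2010). Quantile and probability curves without crossing. *Econometrica* 78.

Efron, B. (2014). Estimation and accuracy after model selection. *J. Amer. Statist. Assoc.* 109.

Fava, B. (2025). Training and testing with multiple splits: a central limit theorem for split-sample estimators. arXiv:2511.04957.

Fei, Z., Zheng, Q., Hong, H. G. and Li, Y. (2021). Inference for high dimensional censored quantile regression. arXiv:2107.10959.

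Fernandes, M., Guerre, E. and Horta, E. (2021). Smoothing quantile regressions. *J. Bus. Econom. Statist.* 39.

Harrell, F. E. and Davis, C. E. (1982). A new distribution-free quantile estimator. *Biometrika* 69.

He, X., Pan, X., Tan, K. M. and Zhou, W.-X. (2022). Scalable estimation and inference for censored quantile regression process. *Ann. Statist.* 50.

Hjort, N. L. and Petrone, S. (2007). Nonparametric quantile inference using Dirichlet processes. In *Advances in Statistical Modeling and Inference*. World Scientific.

Koenker, R. and Bassett, G. (1978). Regression quantiles. *Econometrica* 46.

Neocleous, T. and Portnoy, S. (2008). On monotonicity of regression quantile functions. *Statist. Probab. Lett.* 78.

Peng, L. and Huang, Y. (2008). Survival analysis with quantile regression models. *J. Amer. Statist. Assoc.* 103.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22.

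Portnoy, S. (2012). Nearly root-n approximation for regression quantile processes. *Ann. Statist.* 40.

Rubin, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* 9.

Talagrand, M. (1996). New concentration inequalities in product spaces. *Invent. Math.* 126.

Zhang, T., Kato, K. and Ruppert, D. (2023). Bootstrap inference for quantile-based modal regression. *J. Amer. Statist. Assoc.* 118.
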